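# A short proof of the bias and variance theorem for the modified debiased inverse-variance weighted estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased inverse-variance weighted (dIVW) estimator is used in two-sample Mendelian randomization with many weak instruments. Su et al. introduced a modified version (mdIVW). Their main theorem gives the order of both biases and the leading term of the difference between the variances, and its proof rests on multivariate Taylor expansions up to fourth order. We give a short proof by Gaussian integration by parts, after which every statistic can be replaced by its mean. Neither estimator has a finite mean, so the theorem needs an interpretation. We prove it for every tame modification of the estimators on a negligible event, and for their truncated series expansions. The assumptions are unchanged, a zero causal effect is allowed, and the variance remainder is sharper. The argument also covers balanced horizontal pleiotropy and, under a growth condition on the threshold, instrument selection.

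## 1 Introduction

Mendelian randomization (MR) estimates the causal effect $\beta_0$ of an exposure on an outcome, with single nucleotide polymorphisms (SNPs) serving as instrumental variables (IVs). In the two-sample summary-data design, one study reports SNP-exposure associations $\hat\gamma_j$ and another reports SNP-outcome associations $\hat\Gamma_j$, for $j=1,\dots,p$. We keep $\beta_0$ fixed and work under the assumptions of Su et al. [1].

**Assumption 1.** The two sample sizes tend to infinity at the same rate, and $p\to\infty$.

**Assumption 2.** The $2p$ variables $\hat\gamma_j\sim N(\gamma_j,\sigma^2_{\hat\gamma_j})$ and $\hat\Gamma_j\sim N(\beta_0\gamma_j,\sigma^2_{\hat\Gamma_j})$ are independent, with known variances. The ratios $r_j=\sigma^2_{\hat\gamma_j}/\sigma^2_{\hat\Gamma_j}$ lie between two positive constants.

Weak IVs pull the inverse-variance weighted estimator toward zero. Ye et al. [2] corrected its denominator, obtaining the dIVW estimator; see Tse [3] for a recent account of the first-order theory. Xu et al. [4] penalized small values of that denominator. Su et al. [1] instead subtracted an estimate of the leading bias, a correction of the same form as Tin's ratio estimator in survey sampling [5]. Their Theorem 1 compares the resulting mdIVW estimator with the dIVW estimator.

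The only earlier proof we know is in Web Appendix A of [1]. It expands the estimators in the relative errors of four statistics. It requires three mixed moments of orders three and four, three groups of auxiliary expansions, and four covariances involving the variance estimates. It also takes expectations of remainders that are bounded only in probability, a known difficulty with approximate moments in the style of Nagar [6, 7].

In this paper, we subtract $\beta_0$ from both estimators first. This produces a centred numerator $S$, and multiplication by $S$ inside an expectation acts as a first-order differential operator, by Stein's identity [8]. The theorem then follows from the product rule and one explicit expectation. Section 2 states the results, and the appendices contain the proofs. No result of [1] is used.

## 2 Method

### 2.1 Bias and variance of the modified debiased IVW estimator

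Put $x_j=\hat\gamma_j/\sigma_{\hat\Gamma_j}$, $y_j=\hat\Gamma_j/\sigma_{\hat\Gamma_j}$ and $m_j=\gamma_j/\sigma_{\hat\Gamma_j}$. Then $x_j\sim N(m_j,r_j)$ and $y_j\sim N(\beta_0m_j,1)$. Define

$$\hat\theta_1=\sum_j x_jy_j,\quad \hat\theta_2=\sum_j(x_j^2-r_j),\quad \hat v_{12}=\sum_j2r_jx_jy_j,\quad \hat v_2=\sum_j(4r_jx_j^2-2r_j^2).$$

The two estimators are

$$\hat\beta_{\rm dIVW}=\frac{\hat\theta_1}{\hat\theta_2},\qquad \hat\beta_{\rm mdIVW}=\frac{\hat\theta_1}{\hat\theta_2}+\frac{\hat v_{12}}{\hat\theta_2^2}-\frac{\hat\theta_1\hat v_2}{\hat\theta_2^3}.\tag{1}$$

We have $E\hat\theta_2=\theta_2=\sum_jm_j^2$ and $E\hat\theta_1=\beta_0\theta_2$. The variances and covariance of $\hat\theta_1$ and $\hat\theta_2$ are

$$v_1=\sum_j\{(m_j^2+r_j)+\beta_0^2r_jm_j^2\},\quad v_2=\sum_j(4r_jm_j^2+2r_j^2),\quad v_{12}=\sum_j2\beta_0r_jm_j^2,$$

and $E\hat v_2=v_2$, $E\hat v_{12}=v_{12}$. As in [1, 2], the average IV strength, the effective sample size and the error rate are

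$$\kappa=\frac1p\sum_j\frac{m_j^2}{r_j},\qquad \psi=\kappa\sqrt p,\qquad \varphi=\frac1{\kappa p}+\frac1{\kappa^2p}.$$

Note that $\psi\to\infty$ implies $\varphi\to0$.

The denominator $\hat\theta_2$ can be arbitrarily close to zero, so we must say what bias and variance mean.

**Definition.** A *regularization* of an estimator $\hat\beta$ is a random variable $\tilde\beta$ such that $P(\tilde\beta\ne\hat\beta)=O(\varphi^k)$ for every $k$, and $E\tilde\beta^4=O(\varphi^{-a})$ for some $a$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\psi\to\infty$, and let $\tilde\beta_{\rm dIVW}$ and $\tilde\beta_{\rm mdIVW}$ be any regularizations of the estimators in (1).*

*(a) The biases satisfy*

$$E\tilde\beta_{\rm dIVW}-\beta_0=\frac{\beta_0v_2-v_{12}}{\theta_2^2}+O(\varphi^2)=O(\varphi),\qquad E\tilde\beta_{\rm mdIVW}-\beta_0=O(\varphi^2).$$

*(b) The variances satisfy*

$${\rm Var}(\tilde\beta_{\rm dIVW})-{\rm Var}(\tilde\beta_{\rm mdIVW})=\frac{2\beta_0^2\Delta}{\theta_2^4}+O(\varphi^3),$$

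*where*

$$\beta_0^2\Delta=v_1v_2-6\beta_0v_{12}v_2+2v_{12}^2+3\beta_0^2v_2^2-\theta_2K,\tag{2}$$

$$K=\sum_j\{2r_j(m_j^2+r_j)+\beta_0^2r_j^2(6m_j^2+8r_j)\}.$$

The proof is in Appendix A. Here $\Delta$ is the quantity of [1], where the remainder in (b) is $o(\varphi^2)$. When $\beta_0=0$, the symbol $\beta_0^2\Delta$ stands for the right side of (2).

The next result, proved in Appendix D, shows that a literal reading of the theorem in [1] is impossible. It also shows that Theorem 1 covers both clipped estimators and moments of truncated expansions, the latter being the kind of moment calculated in [1].

**Proposition 1.** *Under the assumptions of Theorem 1:*

*(a) $E|\hat\beta_{\rm dIVW}|=E|\hat\beta_{\rm mdIVW}|=\infty$ for every $p$.*

*(b) Clipping either estimator to $[-M,M]$, for any fixed $M>|\beta_0|$, gives a regularization.*

*(c) The conclusions of Theorem 1 also hold for the polynomials obtained from (1) by replacing $1/\hat\theta_2$ with $\theta_2^{-1}\sum_{i=0}^{k-1}(1-\hat\theta_2/\theta_2)^i$, for any fixed $k\ge6$.*

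Part (a) parallels the absence of moments of the jackknife IV estimator, shown by Davidson and MacKinnon [9].

Appendix B shows that (2) is positive whenever $\max_jr_j\le2\min_jr_j$. Without pleiotropy, this includes the condition of [1] that each SNP explains less than half the variance of each trait.

### 2.2 Instrument selection

**Assumption 3.** A third study provides $\hat\gamma_j^*\sim N(\gamma_j,\sigma_j^{*2})$, independent of each other and of the other data. The ratios $\sigma^2_{\hat\gamma_j}/\sigma_j^{*2}$ lie between two positive constants.

For a threshold $\lambda\ge0$, let $s_j=I(|\hat\gamma_j^*|>\lambda\sigma_j^*)$ and $q_j=Es_j$. The estimators with selection are given by (1), using only the SNPs with $s_j=1$. Following Web Appendix C of [1], set

$$p_\lambda=\sum_jq_j,\qquad \kappa_\lambda=\frac1{p_\lambda}\sum_j\frac{q_jm_j^2}{r_j},\qquad \omega^2=\frac1{p_\lambda}\sum_jq_j(1-q_j)m_j^4,$$

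$$\varphi_\lambda=\frac1{\kappa_\lambda p_\lambda}+\frac{\max(1,\omega^2)}{\kappa_\lambda^2p_\lambda}.$$

**Theorem 2.** *Let Assumptions 1–3 hold, with $\varphi_\lambda\to0$ and $\lambda^4=O(p_\lambda+\kappa_\lambda p_\lambda)$. Then the conclusions of Theorem 1 hold for the estimators with selection. Here $\varphi_\lambda$ replaces $\varphi$ throughout, and the $j$th summands of $\theta_2,v_1,v_2,v_{12}$ and $K$ are multiplied by $q_j$.*

The growth condition is automatic for bounded $\lambda$, but it is not assumed in Theorem 2 of [1]. Appendix C gives the proof and shows that the condition cannot simply be dropped.

### 2.3 Balanced horizontal pleiotropy

**Assumption 4.** In Assumption 2, the variance of $\hat\Gamma_j$ is replaced by $\sigma^2_{\hat\Gamma_j}+\tau_0^2$, and the numbers $\nu_j=1+\tau_0^2/\sigma^2_{\hat\Gamma_j}$ are uniformly bounded.

Under this assumption, Theorems 1 and 2 hold with $(m_j^2+r_j)$ replaced by $\nu_j(m_j^2+r_j)$ in $v_1$ and $K$. Since $y_j$ now has variance $\nu_j$, the only change in the proofs is to replace $\partial/\partial y_j$ by $\nu_j\,\partial/\partial y_j$ in Lemma 1.

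## 3 Discussion

Replacing statistics by their means changes the expectation of a product by $O(\varphi)$ times its natural scale. This is too crude to give the theorem directly. Integration by parts reduces the scale by a factor of $\varphi$, and the crude rule then suffices. This is why no mixed moment of order three or four has to be calculated.

Both tools are classical. Stein's identity has been used for the mean and variance of debiased regression estimators by Bellec and Zhang [10], among others. The substitution rule is a form of the delta method for moments [11, Section 27.7], and its proof uses the usual counting argument for even moments of independent sums. Our contribution is to combine them for the estimators in (1). Since those estimators are unchanged, we refer to [1] for simulations and data analysis.

## Appendix A: Proof of Theorem 1

Write $\|F\|_k=(E|F|^k)^{1/k}$, $\beta=\beta_0$, $\theta=\theta_2$ and $n=\varphi\theta^2$. The symbol $\asymp$ denotes equality up to bounded positive factors. Since $\theta\asymp\kappa p$ and $\varphi=(\kappa p+p)/(\kappa p)^2$, we have

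$$n\asymp p+\theta,\qquad 1/\theta=O(\varphi).\tag{3}$$

Set

$$D=\hat\theta_2,\qquad V=\hat v_2,\qquad S=\hat\theta_1-\beta D,\qquad W=\hat v_{12}-\beta V.$$

Fix a smooth function $g$ with $g(t)=1/t$ for $t\ge1/2$ and $g(t)=0$ for $t\le0$. This function and each of its derivatives are bounded. Put $G=g(D/\theta)/\theta$ and $G'=g'(D/\theta)/\theta^2$, and define

$$d=SG,\qquad c=WG^2-SVG^3.$$

On the event $\{D\ge\theta/2\}$ we have $G=1/D$, so (1) becomes

$$\hat\beta_{\rm dIVW}=\beta+d,\qquad \hat\beta_{\rm mdIVW}=\beta+d+c.\tag{4}$$

### A.1 Two Lemmas

**Lemma 1 (integration by parts).** *Let $F(x,y)$ be smooth, with $F$ and its gradient of polynomial growth. Then*

$$E(SF)=E(LF),\qquad\text{where}\quad L=\sum_jx_j\Big(\frac{\partial}{\partial y_j}-\beta r_j\frac{\partial}{\partial x_j}\Big).$$

*Proof.* The $j$th summand of $S$ equals $(y_j-\beta m_j)x_j-\beta\{(x_j-m_j)x_j-r_j\}$. Integrating by parts against the normal densities of $y_j$ and $x_j$ gives

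$$E\{(y_j-\beta m_j)x_jF\}=E(x_j\,\partial F/\partial y_j),\qquad E\{(x_j-m_j)x_jF\}=r_jE(F+x_j\,\partial F/\partial x_j).$$

Substitute these identities and sum over $j$. ∎

Call $A=\sum_jf_j(x_j,y_j)$ a *quadratic sum* if the $f_j$ are polynomials of degree at most two with uniformly bounded coefficients. The statistics $D,V,S,W$ are quadratic sums, and so are their images under $L$. We assign a centre and a scale to each factor below.

| Factor | $S$ | $G$ | $G'$ | any other quadratic sum $A$ |
|---|---|---|---|---|
| Centre | $0$ | $1/\theta$ | $-1/\theta^2$ | $EA$ |
| Scale | $\theta$ | $1/\theta$ | $1/\theta^2$ | $n$ |

**Lemma 2 (substitution).** *Let $F$ be a product of a fixed number of these factors. Let its centre $\bar F$ and scale $\rho$ be the products of their centres and scales. Then, for every fixed $k$,*

$$\bar F=O(\rho),\qquad EF=\bar F+O(\varphi\rho),\qquad \|F-\bar F\|_k=O(\varphi^{1/2}\rho).$$

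*Proof.* Let $A=\sum_jf_j$ be any quadratic sum, and let $\xi_j=f_j-Ef_j$. Expand $f_j$ about $(m_j,\beta m_j)$. The terms quadratic in $m_j$ are nonrandom, so

$$Ef_j=O(1+m_j^2),\qquad E|\xi_j|^l=O\{(1+m_j^2)^{l/2}\}.$$

Since $\sum_j(1+m_j^2)=p+\theta$, (3) gives

$$EA=O(n),\qquad \sum_jE|\xi_j|^l=O(n^{l/2})\quad(l\ge2).\tag{5}$$

For even $k$, expand $E(\sum_j\xi_j)^k$. Terms in which some index occurs only once vanish. The rest are bounded by $\sum_\pi\prod_{B\in\pi}\sum_jE|\xi_j|^{|B|}$, where $\pi$ runs over the partitions of $\{1,\dots,k\}$ without singletons. Hence, for every $k$,

$$\|A-EA\|_k=O(n^{1/2})=O(\varphi^{1/2}\theta).\tag{6}$$

Now write each factor divided by its scale as $a+\delta$, where $a=O(1)$ is its centre divided by its scale. We claim that

$$E\delta=O(\varphi),\qquad \|\delta\|_k=O(\varphi^{1/2}).$$

For $S$ and $A$, we have $E\delta=0$, and the norm bound follows from (6) and $\theta=O(n)$. For $G$ and $G'$, we have $\delta=f(1+z)-f(1)$, where $f$ is $g$ or $g'$ and $z=D/\theta-1$. Thus $|\delta|\le C|z|$ and $|\delta-f'(1)z|\le Cz^2$. The claim follows from $Ez=0$ and (6).

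Finally, multiply out $F/\rho=\prod_i(a_i+\delta_i)$. The claim bounds the terms with one $\delta_i$. Terms with two or more have $L^k$ norm $O(\varphi)$ by Hölder's inequality. ∎

By Lemma 2, $\|d\|_k$ and $\|c\|_k$ are $O(\varphi^{1/2})$. By (6) and Markov's inequality, $P(D<\theta/2)=O(\varphi^k)$ for every $k$. So (4) shows that $\beta+d$ and $\beta+d+c$ are regularizations.

It suffices to treat these two. Indeed, any two regularizations of one estimator satisfy

$$\|\tilde\beta-\tilde\beta'\|_2\le\|\tilde\beta-\tilde\beta'\|_4\,P(\tilde\beta\ne\tilde\beta')^{1/4}=O(\varphi^k)\quad\text{for every }k.$$

Their $L^2$ norms are at most a fixed power of $1/\varphi$, so their means and variances agree to every order in $\varphi$.

### A.2 Biases of the dIVW and mdIVW Estimators

Let $w=EW=v_{12}-\beta v_2$, which is $O(n)$. Since $ES=0$, Lemma 1 gives $E(LD)={\rm Cov}(S,D)=w$.

By the chain rule, $LG=G'\,LD$. This product has centre $-w/\theta^2$ and scale $n/\theta^2=\varphi$. The two lemmas therefore give

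$$Ed=E(G'\,LD)=-w/\theta^2+O(\varphi^2).\tag{7}$$

The products $WG^2$ and $SVG^3$ in $c$ both have scale $\varphi$, and their centres are $w/\theta^2$ and $0$. By Lemma 2,

$$Ec=w/\theta^2+O(\varphi^2),\qquad {\rm Var}(c)=O(\varphi^3).\tag{8}$$

Equation (7) is the first assertion of part (a). Adding the two means gives the second.

### A.3 The Variance Difference

By Lemma 1 and the product rule,

$$E(dc)=E\{L(WG^3-SVG^4)\}=E\big(G^3\,LW+3WG^2G'\,LD-VG^4\,LS-SG^4\,LV-4SVG^3G'\,LD\big).$$

The first and fourth products have scale $n/\theta^3=\varphi/\theta=O(\varphi^2)$. The other three have scale $n^2/\theta^4=\varphi^2$. The last two contain the factor $S$, so their centres are zero.

It remains to find $E(LS)$ and $E(LW)$. By Lemma 1,

$$u:=E(LS)=ES^2=v_1-2\beta v_{12}+\beta^2v_2.$$

Differentiating $W=\sum_j2r_j(x_jy_j-2\beta x_j^2+\beta r_j)$ gives

$$E(LW)=\sum_j2r_jE(x_j^2-\beta r_jx_jy_j+4\beta^2r_jx_j^2)=K,$$

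because $Ex_j^2=m_j^2+r_j$ and $E(x_jy_j)=\beta m_j^2$. Lemma 2 now yields

$$E(dc)=\frac{\theta K-3w^2-v_2u}{\theta^4}+O(\varphi^3).$$

Combining this with (7) and (8), we obtain

$$
\begin{aligned}
{\rm Var}(d)-{\rm Var}(d+c)&=-2E(dc)+2\,Ed\,Ec-{\rm Var}(c)\\
&=\frac{2(v_2u+2w^2-\theta K)}{\theta^4}+O(\varphi^3).
\end{aligned}
$$

Since $v_2u+2w^2=v_1v_2-6\beta v_{12}v_2+2v_{12}^2+3\beta^2v_2^2$, this is part (b). ∎

## Appendix B: Proof of $\Delta>0$

Let $r_-$ and $r_+$ be the smallest and largest $r_j$, and suppose $r_+\le2r_-$. Put

$$u_j=m_j^2+r_j+\beta^2r_j(m_j^2+2r_j),\qquad t_j=2r_j(m_j^2+r_j),\qquad t=\sum_jt_j.$$

Then $u=\sum_ju_j$, $w=-\beta t$ and $K=\sum_j2r_j(u_j+\beta^2t_j)\le2r_+(u+\beta^2t)$. Therefore

$$\beta^2\Delta=v_2u+2w^2-\theta K\ge u(v_2-2r_+\theta)+2\beta^2t(t-r_+\theta)>0,$$

because $v_2>4r_-\theta$ and $t>2r_-\theta$. If $r_+/r_-$ stays below a constant less than $2$, the first term is at least a positive multiple of $n^2$. The variance difference is then eventually positive and of exact order $\varphi^2$.

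In [1], $r_j$ is proportional to $(1-h_{X,j})/(1-h_{Y,j})$, where $h_{X,j},h_{Y,j}<1/2$ are the fractions of exposure and outcome variance explained by SNP $j$. Without pleiotropy, $h_{Y,j}$ is a multiple of $h_{X,j}$ by a factor not depending on $j$. These quotients thus all lie in $[1/2,1]$ or all lie in $[1,2]$, and $r_+\le2r_-$ follows. ∎

## Appendix C: Proof of Theorem 2

### C.1 Changes to Appendix A

Insert $s_j$ in the $j$th term of $L$ and of every quadratic sum. Take $\theta=\sum_jq_jm_j^2$ and $n=\varphi_\lambda\theta^2$. With $b_j=1+m_j^2$, the analogue of (3) is

$$n\asymp\sum_j\{q_jb_j+q_j(1-q_j)b_j^2\},\qquad 1/\theta=O(\varphi_\lambda).\tag{9}$$

In particular, $\theta=O(n)$ and $n\to\infty$.

Lemma 1 holds conditionally on the $s_j$. Since $s_j^2=s_j$, each summand of $EV$, $EW$, $E(LD)$, $E(LS)$ and $E(LW)$ is multiplied by $q_j$. The identities for these means in Appendix A hold term by term, as the case $p=1$ shows, so they are preserved.

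Only (5) remains to be checked. Clearly $EA=O(\sum_jq_jb_j)=O(n)$. The centred summand is now $\xi_j=s_j(f_j-Ef_j)+(s_j-q_j)Ef_j$, so for $l\ge2$,

$$E|\xi_j|^l\le C_l\{q_jb_j^{l/2}+q_j(1-q_j)b_j^l\}.$$

Let $\mu_j=|\gamma_j|/\sigma_j^*\asymp|m_j|$, and let $\Phi$ be the standard normal distribution function.

- If $\mu_j\le2\lambda$, then $b_j^2=O(1+\lambda^4)=O(n)$.
- If $\mu_j>2\lambda$, then $1-q_j\le\Phi(-\mu_j/2)\le1/2$. Hence $b_j\le2q_jb_j=O(n)$ and $(1-q_j)b_j^l=O(1)$.

In both cases, $E|\xi_j|^l$ is $O(n^{l/2-1})$ times the $j$th summand in (9). Summing gives (5), and the rest of Appendix A applies unchanged. ∎

### C.2 The Condition on the Threshold

Let all three standard errors be equal, and take $\lambda=\sqrt{2\log p}$. Let $m_j=0$ for $j>1$, and let $m_1=\lambda+a$, where $\Phi(-a)=\lambda^{-2}$. Then $a=o(\lambda)$, $1-q_1\sim\lambda^{-2}$ and $\sum_{j>1}q_j\to0$. It follows that $p_\lambda\to1$, $\kappa_\lambda\sim\omega^2\sim\lambda^2$ and $\varphi_\lambda\sim2\lambda^{-2}\to0$.

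With probability asymptotic to $\varphi_\lambda/2$, no SNP is selected and both estimators are undefined. The value assigned on that event affects the mean at order $\varphi_\lambda$. Thus no $O(\varphi_\lambda^2)$ bias bound can hold independently of this choice.

## Appendix D: Proof of Proposition 1

(a) Label the SNPs so that $r_1$ is the largest ratio. Given $x$, each estimator is linear in $y$ and hence normal. Its conditional absolute mean is at least $\sqrt{2/\pi}$ times the absolute value of the coefficient of $y_1$. The two coefficients are

$$x_1/D\qquad\text{and}\qquad x_1(D^2+2r_1D-V)/D^3.$$

At the point $x=((\sum_jr_j)^{1/2},0,\dots,0)$, we have $D=0$, $\partial D/\partial x_1>0$ and $V>0$. Near this point, both coefficients are at least a positive multiple of $1/|D|$ in absolute value. That function is not locally integrable, while the density of $x$ is positive and continuous.

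(b) By (4), clipping changes an estimator only if $D<\theta/2$ or $|d|+|c|>M-|\beta|$. The moment bounds in Appendix A.1 and Markov's inequality show that both events have probability $O(\varphi^k)$ for every $k$. The clipped estimators are bounded.

(c) Replace $1/\hat\theta_2$ by $G$ in (1). The results are fixed polynomials in $\hat\theta_1/\theta$, $\hat v_{12}/\theta^2$, $\hat v_2/\theta^2$ and $\theta G$. These four variables are bounded in every $L^l$ by (5) and (6), so the results are regularizations. With $z=D/\theta-1$, Taylor's theorem for $g$ gives

$$\Big|\theta G-\sum_{i=0}^{k-1}(-z)^i\Big|\le C_k|z|^k.$$

By (6) and Hölder's inequality, replacing $\theta G$ with this sum changes each regularization by $O(\varphi^{k/2})$ in $L^2$. For $k\ge6$, the means and variances therefore change by $O(\varphi^3)$. ∎
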